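# COMPACTLY SUPPORTED ORTHONORMAL SPLINE WAVELETS AND OPTIMAL ENCODING ON LOCALLY REGULAR TRIANGULATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Compactly supported orthonormal wavelet bases are constructed on every locally regular multilevel triangulation of a polygonal domain in $\mathbb R^2$. Angles may be arbitrarily sharp, and no refinement rule is prescribed. Each wavelet is a combination of boundedly many Courant elements, or of boundedly many elements of any given hierarchy of stable local spline bases that reproduces constants. For $1<p\le\infty$, the uniform norm included, the basis and the redundant multilevel system have the same $n$-term approximation spaces in $L_p$. It is also shown that the union of the unit balls of the Courant $B$-spaces $B^\alpha_{q\infty}(\mathcal T)$, over all locally regular triangulations with fixed parameters, has $\varepsilon$-entropy of order $\varepsilon^{-1/\alpha}$ in $L_p$ when $1\le p\le\infty$ and $\alpha>(1/q-1/p)_+$. This is the order for a single triangulation known in advance.

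## 1. INTRODUCTION

Long thin triangles describe the ridges and valleys of a terrain economically. A compression method built on them, however, meets two difficulties. The natural multilevel system of hat functions is redundant, and a mesh adapted to the data must be transmitted with the data. The goal of this article is to show that the redundancy can be removed, and the mesh encoded, with no loss in the order of approximation.

We work in the setting of Karaivanov, Petrushev and Sharpley [18]. Let $\mathcal T=\bigcup_{m\ge0}\mathcal T_m$ be a locally regular (LR) nested triangulation of a polygonal domain $E$. Valences are bounded and related triangles have comparable areas, but angles are unrestricted. The Courant elements of level $m$ span a space $\mathcal S_m$, and those of all levels form a redundant system $\Phi$. In [17], [18] the approximation spaces $A^\gamma_q(L_p,\Phi)$ of best $n$-term approximation from $\Phi$ are characterized through $B$-spaces, and algorithms attaining the best rates are given.

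In [18, §6] the authors note that they know of no compactly supported wavelets or prewavelets made of Courant elements, or of smoother splines, on general multilevel triangulations. They expect such bases to be costly, and observe that a basis of this kind could at best match the rates of $\Phi$. In [18, §1] they name entropy-optimal encoding as an intended application.

The local constructions known to us require a special refinement rule or give up orthogonality. Prewavelets and biorthogonal wavelets for prescribed refinements of an initial mesh are found in [13], [7], [15]. Nonorthogonal systems for two kinds of vertex insertion appear in [4]. Donovan, Geronimo and Hardin [10] introduced the idea on which we build: spaces with local orthonormal bases can be inserted between the spaces of a given ladder. They obtained orthogonal piecewise linear scaling functions on triangulations in [11]. Orthogonal wavelets on uniformly refined triangulations were announced in [14], and irregular knots on the line are treated in [1].

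For general LR-triangulations the closest result is due to Kyriazis, Park and Petrushev [20]. Their Franklin systems are orthonormal and unconditional in $L_p$, but are not locally supported. The wavelets of Auscher and Hytönen [2] on spaces of homogeneous type likewise have exponential tails, and they are not constructed as piecewise polynomials.

Our first result (Theorem 3.3) is that every LR-triangulation carries an orthonormal basis $\Psi$ of locally supported wavelets, each a combination of boundedly many Courant elements. The associated transform has linear cost. One generation of wavelets corresponds to a fixed number of levels of $\mathcal T$. The same holds for every hierarchy of stable local spline bases that reproduces constants, of any smoothness. For Courant elements, neighboring triangles need not even have comparable areas.

Our second result (Theorem 4.2) is that the basis does match the redundant system:
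$$A^\gamma_q(L_p,\Psi)=A^\gamma_q(L_p,\Phi),\qquad 1<p\le\infty,\quad \gamma>0,\quad 0<q\le\infty. \tag{1.1}$$
The delicate case is $p=\infty$, where small discarded terms can accumulate at a point. We prevent this by cancelling the moments of fine features with small corrections that have disjoint supports. The norm equivalence in (1.1) fails for $p=1$.

Our third result (Theorem 5.1) concerns the proposal in [18, §6] to call a function smooth if it is smooth with respect to *some* LR-triangulation with given parameters. Listing the vertex coordinates of $n$ Courant elements takes on the order of $n\log n$ bits. We show that for $B$-spaces strictly above the critical embedding line, $O(n)$ bits suffice for accuracy $n^{-\alpha}$, geometry included. This order is optimal.

The article is organized as follows. In §2 we fix the setting and prove two lemmas on splines supported in a single triangle. The wavelets are constructed in §3. Section 4 treats $n$-term approximation and §5 treats encoding. Some comments are collected in §6, and a geometric lemma is proved in the Appendix.

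Positive constants $c,c_0,\dots$ depend only on the parameters introduced in §2 and on the exponents involved, unless stated otherwise. We write $A\approx B$ when $A/B$ lies between two such constants. All functions are real, and $L_\infty$ stands for $C(E)$ in statements about approximation.

## 2. PRELIMINARIES

**2.1. Triangulations.** Let $E\subset\mathbb R^2$ be a compact connected domain bounded by finitely many disjoint simple polygons. For $m\ge0$, let $\mathcal T_m$ be a finite partition of $E$ into closed triangles, any two of which meet in a common edge, in a common vertex, or not at all. We assume that $\mathcal T_{m+1}$ refines $\mathcal T_m$, that each triangle has between $2$ and $M_0$ children, and that at most $N_0$ triangles of one level share a vertex.

Following [17], [18], we call $\mathcal T=\bigcup_m\mathcal T_m$ an *LR-triangulation* if there are $0<r<\rho<1$ and $0<\delta\le1$ such that
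$$r|\Delta|\le|\Delta'|\le\rho|\Delta|\quad\text{if $\Delta'$ is a child of $\Delta$}, \tag{2.1}$$
$$\delta\le|\Delta'|/|\Delta''|\le\delta^{-1}\quad\text{if $\Delta',\Delta''\in\mathcal T_m$ intersect}. \tag{2.2}$$
Its *parameters* are $M_0,N_0,r,\rho,\delta$ and $\#\mathcal T_0$. Condition (2.2) is not used in the rest of this section.

A *chain* is a sequence of triangles of one level in which consecutive members intersect. For $\Delta,\Delta'\in\mathcal T_m$, let $d(\Delta,\Delta')$ be the least number of steps in a chain joining them. Put
$$\Omega^R_\Delta:=\bigcup\{\Delta'\in\mathcal T_m: d(\Delta,\Delta')\le R\}.$$
If $t$ is a descendant of $\Delta$, then $\Omega^R_t\subset\Omega^R_\Delta$.

Facts of the following kind go back to [17]. The Appendix contains a proof that avoids (2.2).

**Lemma 2.1.** (a) *$\max_{\Delta\in\mathcal T_m}\operatorname{diam}\Delta\to0$ as $m\to\infty$.*

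(b) *For $R\ge1$ and $\Delta\in\mathcal T_m$, the set $\Omega_\Delta^R$ consists of at most $cR^{c}$ triangles of $\mathcal T_m$.*

(c) *Given $R\geq 1$ and $\varepsilon>0$, there is $n$ such that, for all $\Delta\in\mathcal T_m$ and $m'\ge m+n$, the triangles $t\in\mathcal T_{m'}$ with $\Omega^R_t\subset\Delta$ have total area at least $(1-\varepsilon)|\Delta|$. The number $n$ depends only on $R$, $\varepsilon$ and the parameters.*

Let $\Pi_k$ denote the polynomials of degree less than $k$. We use the standard inequality (see [18, Lemma 2.1])
$$\|P\|_{L_\infty(\Delta)}\le c|\Delta|^{-1/q}\|P\|_{L_q(\Delta')},\qquad P\in\Pi_k,\quad 1\le q\le\infty, \tag{2.3}$$
where $\Delta'$ is $\Delta$ or one of its children.

**2.2. Spline hierarchies.** For each $m$, let $\Phi_m=(\varphi_\theta)_{\theta\in\Theta_m}$ be a finite family of continuous functions that belong to $\Pi_k$ on every triangle of $\mathcal T_m$. Let $\mathcal S_m$ be its span. We call $\Phi=\bigcup_m\Phi_m$ a *spline hierarchy* if there are $\ell,\beta\geq1$ and triangles $\Delta_\theta\in\mathcal T_m$, $\theta\in\Theta_m$, such that:

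- (S1) $1\in\mathcal S_0\subset\mathcal S_1\subset\cdots$.
- (S2) $\varphi_\theta$ vanishes off $E_\theta:=\Omega^\ell_{\Delta_\theta}$, and $\|\varphi_\theta\|_\infty\le\beta$.
- (S3) If $S=\sum_{\theta\in\Theta_m}a_\theta\varphi_\theta$, then $|a_\theta|\le\beta\|S\|_{L_\infty(E_\theta)}$.

We add $k,\ell,\beta$ to the list of parameters. These are essentially the axioms of Davydov and Petrushev [8], who construct hierarchies of any finite smoothness under a stronger regularity condition that still permits sharp angles.

The basic example is the *Courant hierarchy*. Here $\theta\in\Theta_m$ is a *cell*, the union of the triangles of $\mathcal T_m$ around a vertex. The function $\varphi_\theta$ is piecewise linear, equal to $1$ at that vertex and to $0$ at the others. The axioms hold with $\ell=\beta=1$.

By (S3), each $\Phi_m$ is linearly independent. A dimension count then shows that at most $c$ indices share one triangle $\Delta_\theta$. Moreover, $\bigcup_m\mathcal S_m$ is dense in $C(E)$. Indeed, write $1=\sum_{\theta\in\Theta_m}a_\theta\varphi_\theta$ and pick $x_\theta\in\Delta_\theta$. Since $|a_\theta|\le\beta$, Lemma 2.1(a) gives $\sum_\theta f(x_\theta)a_\theta\varphi_\theta\to f$ uniformly for $f\in C(E)$.

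**2.3. Splines supported in one triangle.** We write $\mathcal S_m(\Delta)$ for the space of all $S\in\mathcal S_m$ that vanish off $\Delta$.

**Lemma 2.2.** *Given $R$ and $N$, there is $n$ with the following property. Let $m'\ge m+n$, and let $\mathcal F$ be a family of nonzero continuous functions whose span contains $1$. Suppose each member vanishes off some $\Omega^R_t$, $t\in\mathcal T_{m'}$. Then, for every $\Delta\in\mathcal T_m$, at least $N$ members of $\mathcal F$ vanish off $\Delta$.*

*Proof.* For large $n$, Lemma 2.1(c) and (2.1) give at least $\rho^{-n}/2$ triangles $t\in\mathcal T_{m'}$ with $\Omega^{2R}_t\subset\Delta$. On each such $t$ some member of $\mathcal F$ is not identically zero, and that member vanishes off $\Omega_t^{2R}$. One member serves at most $cR^c$ triangles. □

In particular, $\dim\mathcal S_{m+n}(\Delta)\to\infty$ as $n\to\infty$, uniformly in $m$ and $\Delta\in\mathcal T_m$.

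**Lemma 2.3** (Moment lemma). *There is a constant $n_*$ such that, for every $\Delta\in\mathcal T_m$ and every $h\in L_2(E)$ vanishing off $\Delta$, some $g\in\mathcal S_{m+n_*}(\Delta)$ satisfies*
$$h-g\perp\mathcal S_m,\qquad\|g\|_2\le\tfrac{10}9\|h\|_2 .$$

*Proof.* Expand $S\in\mathcal S_m$ in $\Phi_{m+n}$, and let $S'$ be the sum of the terms with $E_\theta\subset\Delta$. By (S2) and (S3), $\|S'\|_\infty\le c\|S\|_{L_\infty(\Delta)}$, with $c$ independent of $n$. Also $S'=S$ on every $t\in\mathcal T_{m+n}$ with $\Omega^{2\ell}_t\subset\Delta$. By Lemma 2.1(c) and (2.3), we can fix $n=n_*$ so that
$$\|S-S'\|_{L_2(\Delta)}\le\tfrac1{10}\|S\|_{L_2(\Delta)}.$$
Hence the orthogonal projector $\pi$ onto $\mathcal S_{m+n_*}(\Delta)$ satisfies $\|\pi S\|_2\ge\frac9{10}\|S\|_{L_2(\Delta)}$ for $S\in\mathcal S_m$. The functional $\pi S\mapsto\langle S,h\rangle$ on $\pi\mathcal S_m$ is therefore well defined, with norm at most $\frac{10}9\|h\|_2$. Its representer $g\in\pi\mathcal S_m$ satisfies $\langle S,g\rangle=\langle\pi S,g\rangle=\langle S,h\rangle$. □

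• **Local families and matrices.** An index set $J$ is *placed on level $m$* if each $\lambda\in J$ is assigned a triangle $\Delta_\lambda\in\mathcal T_m$ and no triangle is used more than $c$ times. A family $F=(f_\lambda)_{\lambda\in J}$ is *local* if $f_\lambda$ vanishes off $\Omega^c_{\Delta_\lambda}$. A matrix indexed by two such sets is *local* if its $(\lambda,\mu)$ entry vanishes whenever $d(\Delta_\lambda,\Delta_\mu)>c$. These constants are always independent of $m$.

We identify $F$ with the operator $a\mapsto\sum a_\lambda f_\lambda$ from $\ell_2(J)$ to $L_2(E)$, so that $F^*F$ is its Gram matrix. Locality is preserved by a bounded number of sums, products and adjoints. A local family with $\|f_\lambda\|_2\le c$ satisfies $\|F\|\le c$, since the supports have bounded overlap.

## 3. CONSTRUCTION OF THE WAVELETS

The construction has two stages. We first enlarge each $\mathcal S_m$ to a space with a local orthonormal basis. We then find local orthonormal bases for the complements between these spaces.

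**Proposition 3.1.** *Let $\Phi$ be a spline hierarchy over an LR-triangulation. There is a constant $L_0$ such that every level $m$ has a local orthonormal family $\mathcal E_m$ whose span $U_m$ satisfies*
$$\mathcal S_m\subset U_m\subset\mathcal S_{m+L_0}.$$
*For the Courant hierarchy, (2.2) is not needed.*

We prove this separately for Courant elements and for general splines.

**3.1. Scaling functions from Courant elements.** As in [11], we add functions supported in single triangles. Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $\Delta\in\mathcal T_m$, so that
$$\int_\Delta\lambda_i\lambda_j=(1+\delta_{ij})|\Delta|/12.$$
Lemma 2.3 with $h=\frac14\mathbb 1_\Delta$ gives $g\in\mathcal S_{m+n_*}(\Delta)$ with
$$\int_\Delta g\lambda_i=\frac{|\Delta|}{12},\qquad\|g\|_2^2\le\frac{100}{81}\cdot\frac{|\Delta|}{16}<\frac{|\Delta|}{12}.$$
Choose $L_0\ge n_*$ so that $\dim\mathcal S_{m+L_0}(\Delta)\ge4$ for all $m$ and $\Delta$. This space contains a nonzero function orthogonal to the three $\lambda_i$. Adding a suitable multiple of it to $g$, we obtain $b_\Delta\in\mathcal S_{m+L_0}(\Delta)$ with
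$$\int_\Delta b_\Delta^2=\int_\Delta b_\Delta\lambda_i=\frac{|\Delta|}{12},\qquad i=1,2,3.$$
The four functions $b_\Delta$ and $\lambda_i-b_\Delta$ are then orthogonal on $\Delta$, each with squared norm $|\Delta|/12$. Hence the functions
$$\sqrt{\frac{12}{|\Delta|}}\;b_\Delta\quad(\Delta\in\mathcal T_m),\qquad \sqrt{\frac{12}{|\theta|}}\Big(\varphi_\theta-\sum_{\Delta\in\mathcal T_m,\ \Delta\subset\theta}b_\Delta\Big)\quad(\theta\in\Theta_m) \tag{3.1}$$
form the required family $\mathcal E_m$.

**3.2. Scaling functions from general splines.** The restrictions of smooth basis splines to one triangle may be linearly dependent, so a different argument is needed. It rests on a factorization lemma. For Toeplitz matrices this lemma is Dritschel's theorem on strictly positive trigonometric polynomials [12]. We follow his idea of dividing by a positive definite kernel. The kernel comes from the observation that subexponential growth implies Yu's property A [21].

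**Lemma 3.2.** *Let $A$ be a symmetric local matrix with $aI\le A\le bI$, where $a,b>0$ are constants. Then $A=D^*D$ for a local, generally rectangular, matrix $D$.*

*Proof.* Suppose $A_{\lambda\mu}=0$ whenever $d(\Delta_\lambda,\Delta_\mu)>R$. For small $\varepsilon>0$, define $w_\Delta\in\ell_2(\mathcal T_m)$ by $w_\Delta(t):=e^{-\varepsilon d(\Delta,t)}$. Then $\|w_\Delta\|\ge1$, and
$$\|w_\Delta-w_{\Delta'}\|\le(e^{\varepsilon R}-1)\|w_\Delta\|\quad\text{if }d(\Delta,\Delta')\le R.$$
By Lemma 2.1(b), there is $R_\varepsilon$, independent of $m$, such that the part of $w_\Delta$ on $\{t:d(\Delta,t)>R_\varepsilon\}$ has norm at most $\varepsilon$. Delete this part and normalize, obtaining a unit vector $\xi_\Delta$. For $d(\Delta,\Delta')\le R$ we have
$$\|\xi_\Delta-\xi_{\Delta'}\|\le4\varepsilon+2(e^{\varepsilon R}-1).$$
Thus, for any prescribed $\eta\in(0,\frac12)$, we can fix $\varepsilon$ so that $1-\eta\le\langle\xi_\Delta,\xi_{\Delta'}\rangle\le1$ for all such pairs.

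Put $A'_{\lambda\mu}:=A_{\lambda\mu}/\langle\xi_{\Delta_\lambda},\xi_{\Delta_\mu}\rangle$ where $A_{\lambda\mu}\ne0$, and $A'_{\lambda\mu}:=0$ elsewhere. The entries of $A'-A$ are at most $2\eta b$ in modulus. Each row and column has at most $c$ nonzero entries, with $c$ independent of $\eta$. Choose $\eta$ so that $\|A'-A\|\le a$. Then $A'\ge0$, and
$$A=\sum_{t\in\mathcal T_m}A^{(t)},\qquad A^{(t)}_{\lambda\mu}:=\xi_{\Delta_\lambda}(t)\,A'_{\lambda\mu}\,\xi_{\Delta_\mu}(t).$$
Each $A^{(t)}$ is positive semidefinite and involves only indices with $d(\Delta_\lambda,t)\le R_\varepsilon$. Index the rows of $D$ by the pairs $(t,\lambda)$ with this property, place $(t,\lambda)$ at $t$, and set $D_{(t,\lambda),\mu}:=\big(\sqrt{A^{(t)}}\big)_{\lambda\mu}$. □

• **Proof of Proposition 3.1 in the general case.**

**Step 1** (*Local duals*). Let $V:=(|\Delta_\theta|^{-1/2}\varphi_\theta)_{\theta\in\Theta_m}$. By (S3), (2.2) and (2.3), the $\theta$-th coefficient of $S\in\mathcal S_m$ in this basis is at most $c\|S\|_{L_2(E_\theta)}$ in modulus. It is therefore represented by a function in $L_2(E_\theta)$ of norm at most $c$. Apply Lemma 2.3 to this function on each triangle of $E_\theta$. We obtain a local family $\widetilde V\subset\mathcal S_{m+n_*}$ and a constant $B\ge1$ with
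$$V^*\widetilde V=I,\qquad\|V\|\le B,\qquad\|\widetilde V\|\le B.$$
In particular, $G:=V^*V$ satisfies $B^{-2}I\le G\le B^2I$.

**Step 2** (*First factorization*). Put $a:=(\sqrt2B)^{-1}$. Lemma 3.2 gives a local $D$ with
$$G-a^2I=D^*D.$$
Observe that
$$\|VG^{-1}D^*\|^2=\|DG^{-1}D^*\|=\|I-a^2G^{-1}\|\le1-a^2B^{-2}.$$
For an integer $N$, define
$$H:=B^{-2}\sum_{i=0}^{N-1}(I-B^{-2}G)^i,\qquad F:=\big(VH+\widetilde V(I-GH)\big)D^*.$$
Then $V^*F=D^*$ for every $N$. As $N\to\infty$, we have $H\to G^{-1}$ and $F\to VG^{-1}D^*$ in norm, uniformly in $m$. Fix $N$ so that $\|F\|^2\le1-a^2B^{-2}/2$. The family $F$ is local.

**Step 3** (*Second factorization*). Lemma 3.2 now gives a local $C$ with
$$I-F^*F=C^*C.$$
For each row index $\nu$ of $C$, choose $w_\nu\in\mathcal S_{m+L_0}(\Delta_\nu)$ so that $W=(w_\nu)$ is orthonormal and orthogonal to all members of $V$ and $\widetilde V$. In each triangle this requires boundedly many functions, subject to boundedly many linear conditions. By Lemma 2.2 it is possible for a sufficiently large constant $L_0\ge n_*$. Note that $W^*F=0$.

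**Step 4** (*The orthonormal family*). Set
$$Y:=F+WC,\qquad X:=a^{-1}(V-YD).$$
Then $Y^*Y=F^*F+C^*C=I$ and $Y^*V=D$. Consequently,
$$Y^*X=0,\qquad X^*X=a^{-2}(G-D^*D)=I.$$
Thus $\mathcal E_m:=X\cup Y$ is a local orthonormal family in $\mathcal S_{m+L_0}$. Its span contains $\mathcal S_m$, because $V=aX+YD$. □

**3.3. The wavelets.** Reflections are a familiar device for matrix extension in wavelet theory (see, e.g., [16]). Here we arrange for them to be local and to commute.

**Theorem 3.3.** *Let $\Phi$ be a spline hierarchy over an LR-triangulation. There are constants $L,R,K$, depending only on the parameters, and an orthonormal basis $\Psi=\bigcup_{j\ge-1}\Psi_j$ of $L_2(E)$ with the following properties.*

(a) *Each $\psi\in\Psi_j$ is a linear combination of at most $K$ elements of $\Phi_{(j+2)L}$. It vanishes off $\Omega^R_{\Delta_\psi}$, where $\Delta_\psi\in\mathcal T_{jL}$ ($\Delta_\psi\in\mathcal T_0$ if $j=-1$). Each triangle occurs as $\Delta_\psi$ at most $K$ times.*

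(b) *For $j\ge0$, the span of $\Psi_{-1}\cup\dots\cup\Psi_{j-1}$ is $U_{jL}$, and*
$$\mathcal S_{jL}\subset U_{jL}\subset\mathcal S_{(j+1)L}.$$
*In particular, $\Psi_j\perp\mathcal S_{jL}$.*

(c) *The wavelet coefficients of $S\in\mathcal S_{jL}$ are obtained from its coefficients in $\Phi_{jL}$ by at most $c\,\#\mathcal T_{jL}$ arithmetic operations, using precomputed sparse matrices.*

*For the Courant hierarchy, (2.2) is not needed.*

*Proof.* Fix $R_0$ such that each $e\in\mathcal E_m$ vanishes off $\Omega^{R_0}_{\Delta_e}$, for every $m$. Each $\Delta\in\mathcal T_m$ lies in at most $c_0$ of these sets. By Lemma 2.2, we can fix $L\ge L_0$ so that at least $2c_0$ members of $\mathcal E_{m+L}$ vanish off any given $\Delta\in\mathcal T_m$. Let $Z_\Delta$ be the span of all such members. Note that $U_m\subset\mathcal S_{m+L}\subset U_{m+L}$.

The subspace of $Z_\Delta$ orthogonal to $U_m$ has dimension at least $c_0$. Choose in it orthonormal functions $\hat e$, one for each $e\in\mathcal E_m$ with $\Delta_e=\Delta$. Complete them to an orthonormal basis of $Z_\Delta$, and substitute this basis for the old one. Doing so for all $\Delta$ gives an orthonormal basis
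$$\{\hat e:e\in\mathcal E_m\}\cup\mathcal G$$
of $U_{m+L}$. Each $g\in\mathcal G$ vanishes off some $\Omega_{\Delta_g}^{R_0}$ with $\Delta_g\in\mathcal T_m$.

The functions $e-\hat e$ are mutually orthogonal and have squared norm $2$. Therefore
$$f\longmapsto f-\sum_{e\in\mathcal E_m}\langle f,e-\hat e\rangle(e-\hat e)$$
is an orthogonal transformation of $U_{m+L}$ that interchanges each $e$ with $\hat e$. It maps $\mathcal G$ onto an orthonormal basis of $U_{m+L}\ominus U_m$, namely
$$\psi_g=g-\sum_{e\in\mathcal E_m}\langle g,e\rangle(e-\hat e),\qquad g\in\mathcal G. \tag{3.2}$$
A nonzero term of this sum has $d(\Delta_e,\Delta_g)\le2R_0$. Hence $\psi_g$ vanishes off $\Omega^{3R_0}_{\Delta_g}$.

Let $\Psi_{-1}:=\mathcal E_0$, let $\Psi_j$ be the family (3.2) for $m=jL$, and put $R:=3R_0$. Then (b) holds, and $\Psi$ is complete because $\bigcup_m\mathcal S_m$ is dense. Each $\psi\in\Psi_j$ belongs to $\mathcal S_{(j+2)L}$. By (S3), its expansion involves only those $\theta$ for which $E_\theta$ meets $\Omega^R_{\Delta_\psi}$, and their number is bounded. Linear independence then bounds the number of wavelets with a given $\Delta_\psi$. This proves (a).

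For (c), first compute the inner products of $S$ with $\mathcal E_{jL}$. Then pass from $\mathcal E_{iL}$ to $\mathcal E_{(i-1)L}\cup\Psi_{i-1}$ for $i=j,\dots,1$. The matrices used at level $iL$ have at most $c\,\#\mathcal T_{iL}$ nonzero entries. Since $\#\mathcal T_{m+1}\ge2\,\#\mathcal T_m$, the costs sum as claimed. □

**3.4. The basis in $L_p$.**

**Theorem 3.4.** *Let $\Psi$ be the basis of Theorem 3.3 over an LR-triangulation. Ordered by generations, it is a Schauder basis of $C(E)$ and of $L_1(E)$. For $1<p<\infty$ it is an unconditional basis of $L_p(E)$, and*
$$\Big\|\sum_{\psi\in\Lambda}\frac{\psi}{\|\psi\|_p}\Big\|_p\approx(\#\Lambda)^{1/p}\quad\text{for all finite }\Lambda\subset\Psi. \tag{3.3}$$

*Proof.* By (2.1)–(2.3), $\|\psi\|_p\approx|\Delta_\psi|^{1/p-1/2}$ for $1\le p\le\infty$. The same holds for the members of $\mathcal E_m$. Let $P_mf:=\sum_{e\in\mathcal E_m}\langle f,e\rangle e$. A partial sum of the wavelet expansion is either a part of the sum over $\Psi_{-1}$, or $P_{jL}f$ plus a part of the sum over $\Psi_j$. By bounded overlap, these operators are uniformly bounded on $C(E)$ and on $L_1(E)$. Density gives the first assertion.

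Let $\mathcal Mf:=\sum\epsilon_\psi\langle f,\psi\rangle\psi$ be a finite sum with $|\epsilon_\psi|\le1$. We prove a uniform weak $(1,1)$ bound by a Calderón–Zygmund decomposition. Given $y>0$, take the maximal triangles $\Delta\in\mathcal T$ on which the mean of $|f|$ exceeds $y$. Let $Q_\Delta$ be the orthogonal projection of $f|_\Delta$ onto $\Pi_k$, except that $Q_\Delta:=0$ if $\Delta\in\mathcal T_0$. Put $f_\Delta:=(f-Q_\Delta)\mathbb 1_\Delta$ and $g:=f-\sum f_\Delta$. By (2.1), (2.3) and martingale convergence, $|g|\le cy$ a.e. and $\|g\|_1\le c\|f\|_1$. Hence
$$|\{|\mathcal Mg|>y\}|\le y^{-2}\|g\|_2^2\le c\|f\|_1/y.$$
If $\Delta\in\mathcal T_m$ and $(j+2)L\le m$, every $\psi\in\Psi_j$ is a polynomial on $\Delta$, so $\langle f_\Delta,\psi\rangle=0$. It follows that $\mathcal Mf_\Delta$ vanishes off $\Omega^{2R}_{\Delta'}$, where $\Delta'$ is the ancestor of $\Delta$ at level $\max\{m-2L,0\}$. These sets have total area at most $c\sum|\Delta|\le c\|f\|_1/y$. This proves the weak bound. Interpolation and duality give unconditionality.

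For a.e. $x$, boundedly many sets $\Omega^R_{\Delta_\psi}$ of each generation contain $x$. For these, $|\Delta_\psi|$ is comparable to the area of the triangle of the same level containing $x$. Those areas decrease geometrically, and so
$$\Big(\sum_{\psi\in\Lambda}\frac{|\psi(x)|}{\|\psi\|_p}\Big)^p\le c\sum_{\psi\in\Lambda}|\Delta_\psi|^{-1}\mathbb 1_{\Omega^R_{\Delta_\psi}}(x).$$
Integration gives the upper bound in (3.3). For the lower bound, pair the sum with $\sum_{\psi\in\Lambda}\psi/\|\psi\|_{p'}$. Then use $\|\psi\|_p\|\psi\|_{p'}\approx1$ and the upper bound for the conjugate exponent $p'$. □

## 4. BEST $n$-TERM WAVELET APPROXIMATION

For $\mathcal D=\Phi$ or $\Psi$, let $\Sigma_n(\mathcal D)$ be the set of linear combinations of at most $n$ members of $\mathcal D$. Let $\sigma_n(f,\mathcal D)_p$ be the $L_p$-distance from $f$ to this set. We allow real $n$, so that $\sigma_{1/2}(f,\mathcal D)_p=\|f\|_p$. The space $A^\gamma_q(L_p,\mathcal D)$ is defined by the finiteness of
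$$\|f\|_p+\Big(\sum_{n\ge1}\big(n^\gamma\sigma_n(f,\mathcal D)_p\big)^q\frac1n\Big)^{1/q},$$
with a supremum when $q=\infty$.

A single fine element of $\Phi$ may have nonzero wavelet coefficients in every coarser generation. The next theorem is nevertheless uniform in the levels involved. The tree used in its proof is of the kind employed for the Bernstein estimate in [18, §4].

**Theorem 4.1** (Conversion estimate). *Under the hypotheses of Theorem 3.3, let $1<p\le\infty$ and $S\in\Sigma_n(\Phi)$, $n\geq1$. Then, for every integer $s\ge1$,*
$$\sigma_{cns}(S,\Psi)_p\le c\rho^{s(1-1/p)}\|S\|_p.$$

*Proof.* We may assume that $s$ exceeds a constant depending on $p$, since otherwise the zero approximant suffices. Identities between functions are understood a.e. Write $S$ as a sum of at most $n$ terms $a_\theta\varphi_\theta$, and let $S_m$ be the sum of the terms of level at most $m$.

**Step 1** (*The tree*). For each term, take the triangles of its level that make up $E_\theta$. Let $\Lambda$ be the set of all these triangles, so that $\#\Lambda\le cn$. Let $\Gamma$ consist of the triangles of $\mathcal T$ that contain a member of $\Lambda$. A *node* is a member of $\Lambda$, or a triangle with at least two children in $\Gamma$. There are at most $2\,\#\Lambda$ nodes.

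Every other $\Delta\in\Gamma$ has exactly one child in $\Gamma$. Following these children, we reach a first node $\Delta^*$, which contains all nodes inside $\Delta$. Hence, for $\Delta\in\mathcal T_m$,
$$(S-S_m)\mathbb 1_\Delta=\begin{cases}0,&\Delta\notin\Gamma,\\ (S-S_{\operatorname{level}(\Delta^*)-1})\mathbb 1_{\Delta^*},&\Delta\in\Gamma\text{ not a node}.\end{cases} \tag{4.1}$$

Call a node $T$ *long* if it has $s$ successive proper ancestors $T^1\subset\dots\subset T^s$, beginning with its parent, and none of them is a node. For a long node put $m_T:=\operatorname{level}(T^s)$. Choose a child $T'$ of $T^s$ and a child $T''$ of $T^1$, both outside $\Gamma$.

Distinct triangles outside $\Gamma$ whose parents lie in $\Gamma$ have disjoint interiors. Since $(T^s)^*=(T^1)^*=T$, the triangles $T'$ have disjoint interiors, and so do the triangles $T''$. Moreover, for long nodes $T$ and $T_1$, the triangle $T_1'$ overlaps $T$ exactly when $T_1\subsetneq T$. In that case $T_1'\subset T$.

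**Step 2** (*Cancel the moments*). We construct functions $g_T\in\mathcal S_{m_T+1+n_*}(T')$, one for each long node, from fine levels to coarse ones. Their sum will be denoted by $g$. When $T$ is reached, $g\mathbb 1_T$ has already been defined. Put
$$h_T:=(S-S_{\operatorname{level}(T)-1}-g)\mathbb 1_T .$$
On $T^1$, the function $S_{\operatorname{level}(T)-1}$ is a polynomial, and it agrees with $S$ on $T''$. By (2.3),
$$\|h_T\|_1\le c\int_{T^1}|S|+\int_T|g|.$$
Every $Q\in\mathcal S_{m_T}$ is a polynomial on $T^s$. Hence (2.3) also gives
$$|\langle Q,h_T\rangle|\le c|T^s|^{-1/2}\|h_T\|_1\|Q\|_{L_2(T')}.$$
Represent this functional of $Q$ by a function in $L_2(T')$, and apply Lemma 2.3 on $T'$. With (2.1) and (2.3), we obtain $g_T$ such that
$$h_T-g_T\perp\mathcal S_{m_T},\qquad\|g_T\|_\infty\le c|T^s|^{-1}\|h_T\|_1. \tag{4.2}$$

**Step 3** (*Size of the correction*). Put $u:=|S|+|g|$. By Step 2,
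$$\|g_T\|_\infty\le c\,\frac{|T^1|}{|T^s|}\cdot\frac1{|T^1|}\int_{T^1}u,\qquad\frac{|T^1|}{|T^s|}\le\rho^{s-1}.$$
The $g_T$ have disjoint supports, so $\|g\|_\infty\le c\rho^s\|u\|_\infty$.

For $p<\infty$, let $u^*(x)$ be the supremum of the means of $u$ over the triangles of $\mathcal T$ containing $x$. Since $|T^1|\le|T''|/r$, Doob's maximal inequality yields
$$\|g\|_p^p\le c\rho^{s(p-1)}\sum_T\int_{T''}(u^*)^p\le c\rho^{s(p-1)}\|u\|_p^p.$$
In both cases $\|g\|_p\le c\rho^{s(1-1/p)}(\|S\|_p+\|g\|_p)$. For large $s$ the last term is absorbed, and
$$\|g\|_p\le c\rho^{s(1-1/p)}\|S\|_p. \tag{4.3}$$

**Step 4** (*Count the coefficients of $S-g$*). Call $\Delta\in\mathcal T_m$ *active* if one of the following holds:

- $\Delta$ contains a node of level at most $m+s+2L$.
- $\Delta\subset T^s$ and $m\le m_T+n_*$ for some long node $T$.

There are at most $cns$ active triangles.

Fix $\psi\in\Psi_j$ with $j\ge0$, and put $m:=jL$. Let $g^{(m)}$ be the sum of the $g_T$ with $m_T+1+n_*\le m$. Then $S_m-g^{(m)}\in\mathcal S_m$ is orthogonal to $\psi$. Thus $\langle S-g,\psi\rangle=\langle v,\psi\rangle$, where
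$$v:=(S-S_m)-(g-g^{(m)}).$$
We claim that $\int_\Delta v\psi=0$ for every inactive $\Delta\in\mathcal T_m$.

Suppose a term $g_{T_1}$ of $g-g^{(m)}$ does not vanish on $\Delta$. Then $m\le m_{T_1}+n_*$, and $\Delta$ overlaps $T_1^s$. Since $\Delta$ is inactive, $T_1^s\subsetneq\Delta$, and so $\Delta\in\Gamma$. Together with (4.1), this shows that $v=0$ on $\Delta$ when $\Delta\notin\Gamma$.

If $\Delta\in\Gamma$, then $\Delta$ is not a node, and $T:=\Delta^*$ lies more than $s+2L$ levels below it. Thus $T$ is long and $m_T>m+2L$. The terms of $g-g^{(m)}$ that live on $\Delta$ are $g_T$ and those belonging to the long nodes strictly inside $T$. By (4.1),
$$v\mathbb 1_\Delta=h_T-g_T.$$
Since $\psi\in\mathcal S_{m+2L}\subset\mathcal S_{m_T}$, the claim follows from (4.2).

Therefore $\langle S-g,\psi\rangle\ne0$ only if $\psi\in\Psi_{-1}$, or if $\Omega^R_{\Delta_\psi}$ contains an active triangle of the level of $\Delta_\psi$. By Theorem 3.3(a), $S-g\in\Sigma_{cns}(\Psi)$. Estimate (4.3) completes the proof. □

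**Theorem 4.2.** *Let $\Phi$ be a spline hierarchy over an LR-triangulation, and let $\Psi$ be the basis of Theorem 3.3. If $1<p\le\infty$ and $f\in L_p(E)$, then*
$$\sigma_{Kn}(f,\Phi)_p\le\sigma_n(f,\Psi)_p,\qquad n\geq1, \tag{4.4}$$
$$\sigma_{c2^\nu}(f,\Psi)_p\le c\sum_{i=-1}^\nu\exp\big(-2^{(\nu-i)/2}\big)\,\sigma_{2^i}(f,\Phi)_p,\qquad\nu\ge0. \tag{4.5}$$
*Consequently $A^\gamma_q(L_p,\Psi)=A^\gamma_q(L_p,\Phi)$, with equivalent quasi-norms, for all $\gamma>0$ and $0<q\le\infty$. For the Courant hierarchy, (2.2) is not needed.*

*Proof.* Theorem 3.3(a) gives (4.4). For $\varepsilon>0$ and $0\le i\le\nu$, choose $f_i\in\Sigma_{2^i}(\Phi)$ with $\|f-f_i\|_p\le\sigma_{2^i}(f,\Phi)_p+\varepsilon$. Set $f_{-1}:=0$. Then $f_i-f_{i-1}\in\Sigma_{2^{i+1}}(\Phi)$, and its norm is at most $2\sigma_{2^{i-1}}(f,\Phi)_p+2\varepsilon$.

Fix $c_1$ with $\rho^{c_1(1-1/p)}\le e^{-1}$. Apply Theorem 4.1 to $f_i-f_{i-1}$ with $s_i:=\lceil c_12^{(\nu-i+1)/2}\rceil$. The total number of wavelets used is at most $c\sum_{i\le\nu}2^is_i\le c2^\nu$. Adding the errors and letting $\varepsilon\to0$ gives (4.5).

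After multiplication by $2^{\nu\gamma}$, the right side of (4.5) is a convolution of the sequence $2^{i\gamma}\sigma_{2^i}(f,\Phi)_p$ with the sequence $2^{j\gamma}\exp(-2^{j/2})$, $j\ge0$. The latter belongs to every $\ell_t$, $t>0$. This, (4.4) and the monotonicity of $\sigma_n$ prove the equivalence. Condition (2.2) entered only through Theorem 3.3. □

We combine this with two known results. First, suppose a normalized unconditional basis satisfies (3.3). Then keeping the $n$ largest coefficients gives an error at most $c\sigma_n$ [19]. Moreover, the $A_q^\gamma$ quasi-norm is equivalent to the Lorentz $\ell_{\tau,q}$ quasi-norm of the coefficients, where $1/\tau=\gamma+1/p$ [9].

Second, for the Courant hierarchy and $1/\tau=\alpha+1/p$, let $B^\alpha_\tau(\mathcal T)$ be the space with quasi-norm $\inf(\sum\|a_\theta\varphi_\theta\|_p^\tau)^{1/\tau}$. The infimum is over all representations $f=\sum a_\theta\varphi_\theta$. By [18, Theorems 2.9 and 5.1], this space equals $A^\alpha_\tau(L_p,\Phi)$ for $\alpha>0$ if $p<\infty$, and for $\alpha>1$ if $p=\infty$.

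**Corollary 4.3.** *Let $\mathcal T$ be an LR-triangulation and $1<p<\infty$. Keeping the $n$ terms of the wavelet expansion that are largest in $L_p$ gives an error at most $c\sigma_n(f,\Psi)_p$. For $\gamma>0$ and $0<q\le\infty$,*
$$\|f\|_{A^\gamma_q(L_p,\Phi)}\approx\big\|\big(\|\langle f,\psi\rangle\psi\|_p\big)_{\psi\in\Psi}\big\|_{\ell_{\tau,q}},\qquad 1/\tau=\gamma+1/p.$$
*For the Courant hierarchy, the case $q=\tau$ characterizes $B^\gamma_\tau(\mathcal T)$ for every $\gamma>0$. In the uniform norm, $A^\alpha_{1/\alpha}(L_\infty,\Psi)=B^\alpha_{1/\alpha}(\mathcal T)$ for every $\alpha>1$.*

*Remark 4.4.* The norm equivalence in Theorem 4.2 fails for $p=1$. Let $f$ be a Courant element with $\|f\|_1=1$, and let $s$ be a large constant. Any $g\in\Sigma_n(\Psi)$ omits $s$ consecutive generations $j,\dots,j+s-1$ with $0\le j\le ns$. Suppose the level of $f$ exceeds $(n+1)sL$. Then $P_{(j+s)L}f$ has integral $1$, while $|P_{jL}f|$ has integral at most $c\rho^{sL}\le\frac12$ over the support of $P_{(j+s)L}f$. Hence
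$$\tfrac12\le\|(P_{(j+s)L}-P_{jL})(f-g)\|_1\le c\|f-g\|_1,$$
although $\sigma_1(f,\Phi)_1=0$.

## 5. ENCODING WHEN THE TRIANGULATION VARIES

In this section $\Phi$ is the Courant hierarchy, $|E|=1$, and constants may also depend on $E$. Let $\mathbb L$ be the set, assumed nonempty, of all LR-triangulations of $E$ with given parameters. Their initial levels may differ.

For $\mathcal T\in\mathbb L$, let $\Theta^i$ be the set of its cells, of any level, with $2^{-i}\le|\theta|<2^{-i+1}$. Let $\mathcal B(\mathcal T)$ consist of all sums
$$f=\sum_{i\ge0}f_i,\qquad f_i=\sum_{\theta\in\Theta^i}a_\theta\varphi_\theta,\qquad\Big(\sum_{\theta\in\Theta^i}\|a_\theta\varphi_\theta\|_q^q\Big)^{1/q}\le2^{-i\alpha}. \tag{5.1}$$
This is the unit ball, in atomic form, of the space $B^\alpha_{q\infty}(\mathcal T)$ of [18, §2.3]. We denote by $H_\varepsilon(\mathcal K)_p$ the binary logarithm of the least number of $L_p$-balls of radius $\varepsilon$ that cover $\mathcal K$.

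**Theorem 5.1.** *Let $1\le p\le\infty$, $0<q\le\infty$ and $\alpha>(1/q-1/p)_+$. For all sufficiently small $\varepsilon>0$ and every $\mathcal T'\in\mathbb L$,*
$$H_\varepsilon\Big(\bigcup_{\mathcal T\in\mathbb L}\mathcal B(\mathcal T)\Big)_p\approx H_\varepsilon\big(\mathcal B(\mathcal T')\big)_p\approx\varepsilon^{-1/\alpha}.$$

The distribution of bits among scales follows Birman and Solomyak [3] and the tree encoders of [6], where the partition hierarchy is fixed. Coarse-to-fine prediction of geometry was used for smooth discontinuities in [5]. Here each triangle is described in the affine coordinates of its decoded parent. The next lemma shows that accuracy in these coordinates controls the uniform error, however skewed the cell may be.

Fix a reference triangle $\Delta_\circ$ with a distinguished vertex. List the triangles of a cell counterclockwise. Write them as $A_j\Delta_\circ$, where $A_j$ is an orientation preserving affine map taking the distinguished vertex to the center of the cell. We regard affine maps as $3\times3$ matrices acting on $(x,1)$.

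Edges through the center will be called *spokes*. The *type* of a cell records the number of its triangles and whether its center lies on $\partial E$. In the latter case it also records the sides of $E$ containing the first and last spokes.

**Lemma 5.2.** *Let $\theta,\theta'$ be cells of the same type, possibly from different triangulations of $E$. If $\|A_j^{-1}A_j'-I\|\le\eta\le\frac12$ for all $j$, then $\|\varphi_\theta-\varphi_{\theta'}\|_\infty\le c\eta$.*

*Proof.* For $0\le s\le1$, put
$$A_j(s):=(1-s)A_j+sA_j'=A_j(I+sZ_j),\qquad\|Z_j\|\le\eta.$$
These maps are invertible and preserve orientation. Let $\lambda$ be the barycentric coordinate of the distinguished vertex of $\Delta_\circ$. For $x\in E$, define
$$\xi_j(s):=A_j(s)^{-1}x,\qquad u(s):=\sum_j(\lambda\mathbb 1_{\Delta_\circ})(\xi_j(s)).$$
While $\xi_j(s)\in\Delta_\circ$, its derivative $-(I+sZ_j)^{-1}Z_j\xi_j(s)$ has norm at most $c\eta$.

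Almost every $x$ avoids $\partial E$, the paths of the moving vertices, and the lines containing the edges at $s=0$ and $s=1$. Such an $x$ lies on a moving edge for only finitely many $s$, since collinearity is a polynomial condition in $s$. At these values of $s$ the one-sided limits of $u$ agree, for the following reasons:

- On an edge opposite the center, the corresponding term vanishes.
- An interior spoke is shared by two triangles lying on opposite sides of it, and their linear functions agree on it.
- A boundary spoke stays in a side of $E$, so it never contains $x$.

Thus $|\varphi_{\theta'}(x)-\varphi_\theta(x)|=|u(1)-u(0)|\le c\eta$ for a.e. $x$. By continuity this holds everywhere. □

*Proof of Theorem 5.1.* By (2.1) and (2.2), the cells of $\Theta^i$ have bounded overlap. Hence $\#\Theta^i\le c2^i$, and
$$\Big\|\sum_{\theta\in\Theta^i}|z_\theta|\mathbb 1_\theta\Big\|_p\le c2^{-i/p}\|(z_\theta)\|_{\ell_p}. \tag{5.2}$$
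By Hölder's inequality, decreasing $q$ enlarges $\mathcal B(\mathcal T)$ up to a constant factor. For the upper bound we may therefore assume
$$\omega:=1/q-1/p>0,\qquad\kappa:=\alpha-\omega>0.$$
Put $y_\theta:=2^{-i/p}a_\theta$ for $\theta\in\Theta^i$. Then $\|(y_\theta)_{\theta\in\Theta^i}\|_{\ell_q}\le c2^{-i\kappa}$. In particular, (5.1) converges in $L_p$. We encode each layer $f_i$ separately, using a number $n_i>0$ chosen in Step 4.

**Step 1** (*Select*). Put
$$t_i:=2^{-i\kappa}n_i^{-1/q},\qquad\Lambda_i:=\{\theta\in\Theta^i:|y_\theta|>t_i\}.$$
Then
$$\#\Lambda_i\le\sum_{\theta\in\Theta^i}|y_\theta/t_i|^q\le cn_i. \tag{5.3}$$
Every cell of level $m+1$ lies in a cell of level $m$. To see this, take the smallest vertex, edge or triangle of $\mathcal T_m$ containing its center, and use any vertex of that face. Choose one such cell as its parent.

Let $\Gamma_i$ be the forest formed by $\Lambda_i$ and all ancestors of its members. Put $\nu_\theta:=\lceil\log_2(|y_\theta|/t_i)\rceil$ on $\Lambda_i$, and $\nu_\theta:=0$ on $\Gamma_i\setminus\Lambda_i$.

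**Step 2** (*Encode*). Record the shape of $\Gamma_i$ as an ordered forest, which takes $c\,\#\Gamma_i$ bits. For each of its cells, record the type and the integer $\nu_\theta$. For $\theta\in\Lambda_i$, record also $\lfloor y_\theta/t_i\rfloor$.

Next, going from the roots downward, we encode an approximation $\hat A$ to the map $A$ of each triangle of each cell $\theta\in\Gamma_i$, with
$$\|\hat A^{-1}A-I\|\le2^{-\nu_\theta-3}. \tag{5.4}$$
The parent of this triangle belongs to the parent cell, and we record its position there. Let $A_0$ be its map, and $\hat A_0$ the approximation already encoded. The map $A_0^{-1}A$ sends $\Delta_\circ$ into itself and has determinant at least $r$. Together with (5.4) for the parent, this shows that $Z:=\hat A_0^{-1}A$ and $Z^{-1}$ have norms at most $c$.

At level $0$ the same holds with $\hat A_0:=I$. Indeed, (2.2) and the connectedness of $E$ bound the areas in $\mathcal T_0$ from below.

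Round $Z$ to an affine map $\hat Z$, using $c(1+\nu_\theta)$ bits, so that $\|\hat Z^{-1}Z-I\|\le2^{-\nu_\theta-3}$. Then $\hat A:=\hat A_0\hat Z$ satisfies (5.4). Rounding errors thus do not accumulate along the forest. The code of the layer can be made self-delimiting, with length at most
$$c\Big(1+\#\Gamma_i+\sum_{\theta\in\Lambda_i}\nu_\theta\Big). \tag{5.5}$$

**Step 3** (*Error estimation*). Suppose two layers $f_i,f_i'$, over any two triangulations in $\mathbb L$, receive the same code. For corresponding selected cells, (5.4) and Lemma 5.2 give $\|\varphi_\theta-\varphi_{\theta'}\|_\infty\le c2^{-\nu_\theta}$. Hence
$$|a_\theta\varphi_\theta-a'_{\theta'}\varphi_{\theta'}|\le c2^{i/p}t_i(\mathbb 1_\theta+\mathbb 1_{\theta'}).$$
By (5.3), the unselected $y_\theta$ have $\ell_p$-norm at most $ct_in_i^{1/p}$. Applying (5.2) in both triangulations, we find
$$\|f_i-f_i'\|_p\le ct_in_i^{1/p}=c2^{-i\kappa}n_i^{-\omega}. \tag{5.6}$$

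**Step 4** (*Distribute the bits*). Given $J\ge1$, choose
$$n_i:=\begin{cases}2^{\,i+(J-i)(\alpha+1)/\omega},&i\le J,\\[2pt] 2^{\,J-(i-J)\kappa/(2\omega)},&i>J.\end{cases}$$
The right side of (5.6) equals $c2^{-J\alpha}2^{-(J-i)}$ in the first case, and $c2^{-J\alpha}2^{-(i-J)\kappa/2}$ in the second. These errors sum to at most $c2^{-J\alpha}$. By (5.3), $\Lambda_i$ is empty for $i>cJ$, and nothing is sent for those layers.

Let $i\le J$. All cells of $\Gamma_i$ have area at least $2^{-i}$, so $\#\Gamma_i\le c2^i$. Concavity of the logarithm and (5.3) give
$$\sum_{\theta\in\Lambda_i}\nu_\theta\le c\sum_{\theta\in\Theta^i}\log\big(2+|y_\theta/t_i|^q\big)\le c2^i\log(2+2^{-i}n_i)\le c2^i(1+J-i).$$

Let $i>J$. Then (5.3) gives $\sum\nu_\theta\le cn_i$. At most $cn_i$ cells have area at least $1/n_i$. The $s$-th ancestor of $\theta$ has area at least $c\rho^{-s}|\theta|$, so each selected cell has at most $c(i-J)$ ancestors of area less than $1/n_i$. Hence $\#\Gamma_i\le cn_i(i-J)$.

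Summing (5.5), we obtain a code of at most $c2^J$ bits. Any two functions with the same code are within $c2^{-J\alpha}$ of each other in $L_p$. This proves the upper bound for the union.

**Step 5** (*Lower bound*). We return to the original $q$ and fix $\mathcal T'$. For large $J$, the maximal triangles of area less than $2^{-J}$ partition $E$, and each has area at least $r2^{-J}$. By Lemma 2.1(c), each contains a cell $\theta$ with $|\theta|\approx2^{-J}$. For a small constant $c_2$, all the sums $c_22^{-J\alpha}\sum\pm\varphi_\theta$ over these cells belong to $\mathcal B(\mathcal T')$.

By the Gilbert–Varshamov bound, there are $2^{c2^J}$ sign patterns any two of which differ in at least a quarter of the positions. The corresponding functions are $c2^{-J\alpha}$ apart in $L_1$, and hence in $L_p$. □

## 6. CONCLUDING REMARKS

For Courant elements the construction is entirely local. It needs one auxiliary function per triangle, the formulas (3.1) and (3.2), and linear algebra of bounded size. As far as the order of the work is concerned, orthonormal wavelets on LR-triangulations are therefore no more expensive than the redundant system. We have made no attempt to optimize $L$, $R$ or $K$. The values supplied by the proofs are large, and practical efficiency remains to be examined.

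The multiresolution spaces of $\Psi$ are the spaces $U_{jL}$, which interlace with the given ladder. We do not claim that each single-step complement $\mathcal S_{m+1}\ominus\mathcal S_m$ has a stable local basis. Theorem 4.2 shows that the interlacing has no effect on the approximation spaces.

The proof of Theorem 4.1 is constructive. It applies, in particular, to differences of the approximants produced by the algorithms of [18], and converts them into wavelet sums with control of the uniform error.

In Theorem 5.1 the encoder is given a triangulation and a representation (5.1). The decoder knows only the domain, the parameters and the exponents. The problem of finding a good triangulation for a given function is not addressed here. The theorem shows that once one has been found, describing it does not increase the order of the bit budget. The strict inequality on $\alpha$ is needed, because on the critical line $\alpha=1/q-1/p$ even a single ball $\mathcal B(\mathcal T)$ fails to be relatively compact in $L_p$.

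## APPENDIX. PROOF OF THE GEOMETRIC LEMMA

We prove Lemma 2.1 without using (2.2). The observations in Steps 1 and 2 also appear in [18, Appendix]. An *$m$-complex* is a union of vertices, edges and triangles of $\mathcal T_m$. It is also an $m'$-complex for every $m'\ge m$.

**Step 1** (*A segment is an edge on at most $2N_0$ levels*). The levels in question are consecutive. Suppose $[v,w]$ is an edge of $\Delta\in\mathcal T_m$ and remains an edge at level $m+1$. The child of $\Delta$ with this edge is a proper subtriangle, so it has a smaller angle at $v$ or at $w$. The valence of that vertex therefore increases. Valences never decrease and never exceed $N_0$, which proves the claim.

**Step 2** (*Separation*). Put $n_1:=2N_0(N_0+1)$. Let $v$ be a vertex of $\Delta\in\mathcal T_m$, and let $e$ be the opposite edge. The edges in $\Delta$ issuing from $v$, over all subsequent levels, lie on at most $N_0+1$ rays. By Step 1, there is a level between $m$ and $m+n_1$ at which none of them reaches $e$. At that level, and hence at all later ones, no subtriangle of $\Delta$ meets both $v$ and $e$.

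Of two disjoint faces of a triangle, one is a vertex and the other lies in the opposite edge. Consequently,
$$\text{no triangle of $\mathcal T_{m+n_1}$ meets two disjoint $m$-complexes.} \tag{A.1}$$
Let $A,B$ be disjoint $m$-complexes. Put $A_0:=A$, and let $A_\nu$ be the union of the triangles of $\mathcal T_{m+\nu n_1}$ that meet $A_{\nu-1}$. By (A.1) and induction, $A_\nu\cap B=\emptyset$. Thus
$$\text{a chain in $\mathcal T_{m+\nu n_1}$ meeting both $A$ and $B$ has more than $\nu$ members.} \tag{A.2}$$

**Step 3** (*Proof of* (a)). Map $\Delta\in\mathcal T_m$ affinely onto an equilateral triangle of area $1$. Its descendants at level $m+n_1$ then have area at least $r^{n_1}$, so their heights are bounded below. Every continuous piecewise linear function on them with nodal values in $\{0,1\}$ is therefore Lipschitz with a uniform constant.

Let $F$ be a vertex or an edge of $\Delta$, and take the function equal to $0$ at the nodes in $F$ and to $1$ at the other nodes. It shows that a descendant $t$ of level $m+n_1$ missing $F$ has distance at least $c$ from $F$. By Step 2, each such $t$ misses any given vertex or else misses the opposite edge. Hence each barycentric coordinate $\lambda_i$ of $\Delta$ has oscillation at most $c_3<1$ on $t$.

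Return to the original coordinates. For $x,y\in t$, the three numbers $\lambda_i(x)-\lambda_i(y)$ sum to zero, so their positive parts sum to at most $c_3$. Thus $\operatorname{diam}t\le c_3\operatorname{diam}\Delta$, and (a) follows.

**Step 4** (*Proof of* (b)). By (A.1), two triangles at distance at most $2$ have intersecting ancestors $n_1$ levels higher. By iteration, two triangles of $\mathcal T_m$ at distance at most $2^\nu$ have intersecting ancestors $\nu n_1$ levels higher, provided $m\ge\nu n_1$. In that case $\Omega_\Delta^{2^\nu}$ consists of at most $3N_0M_0^{\nu n_1}$ triangles. If $m<\nu n_1$, the whole level has at most $\#\mathcal T_0\,M_0^{\nu n_1}$ triangles.

**Step 5** (*Proof of* (c)). We may take $R$ to be an integer. Since $\Delta\in\mathcal T_m$ has at least two children, an edge of level $m+1$ passes through its interior. By Step 1, the interior of $\Delta$ contains a vertex $w$ of level $m+1+2N_0$. Put $n_2:=1+2N_0+(R+1)n_1$. By (A.2), applied to $\{w\}$ and $\partial\Delta$, every $t\in\mathcal T_{m+n_2}$ containing $w$ satisfies $\Omega_t^R\subset\Delta$.

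Call a descendant $t$ of $\Delta$ *deep* if $\Omega^R_t\subset\Delta$. Children of deep triangles are deep. The preceding argument applies to every descendant $\Delta'$ of $\Delta$, and yields a deep triangle in $\Delta'$, lying $n_2$ levels lower, of area at least $r^{n_2}|\Delta'|$. Hence the area not covered by deep triangles is multiplied by at most $1-r^{n_2}$ every $n_2$ levels. This proves (c). □
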